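\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\osc}{osc}

\title{Exact simulation of a diffusion with a finite entrance boundary, at a cost independent of the singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusions are often kept inside their state space by a singular drift. Such a diffusion can be simulated without discretization error when its singularity matches that of a tractable candidate, such as the Bessel process. In this paper we remove the need for a match. Near the boundary the drift is assumed only to be bounded below: it may be discontinuous and may blow up at any rate, and the process may start at the boundary itself. Using evaluations of the integrated drift, we sample the diffusion exactly, together with its maximum, at an expected cost bounded uniformly over all such boundary behaviour and polynomially in the length, time and drift scales of the model. The method is a rejection sampler whose acceptance probability is a passage-time density. It extends to bridges and to two finite boundaries, and lower bounds show that the remaining dependence on those scales cannot be removed.
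\end{abstract}

\section{Introduction}

Many diffusion models in biology and finance stay positive because their drift becomes singular at the origin. This is where time discretization is hardest to control, so it is natural to look for samples that carry no discretization error. The exact algorithms of \citet{BR05} and \citet{BPR06,BPR08} produce such samples by rejection from Brownian motion. \citet{J13} adapted them to a finite entrance boundary by rejecting from a Bessel process instead. The resulting algorithm needs a continuously differentiable drift whose singularity agrees closely with that of the candidate.

Our aim is to show that the form of the singularity need not matter at all, either for exactness or for cost. As an example, consider the generators
\begin{equation}\label{eq:example}
\cL=\alpha(x)\frac{d}{dx}+\frac12\frac{d^2}{dx^2},\qquad \alpha\ge0\text{ on }(0,1),\quad \alpha=0\text{ on }[1,\infty),
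\end{equation}
with $\alpha$ locally integrable on $(0,\infty)$. On $(0,1)$ the drift might be $x^{-2}$, $e^{1/x}$ or $(2+\sin(1/x))/x$. Each makes $0$ an entrance boundary, and none is matched by a Bessel process. We give a single algorithm that samples the position at time $1$ for every generator \eqref{eq:example} and every starting point in $[0,1]$, with expected cost below one absolute constant. It is given no upper bound on $\alpha$ and no information about its regularity.

The algorithm uses no candidate diffusion. It proposes the endpoint and the maximum of the path. Their joint density is the integrand in Feller's entrance test multiplied by the density of a sum of passage times, and both factors are controlled by a \emph{lower} bound on the drift. Most of the work lies in simulating an event whose probability is proportional to the second factor, which is not explicit and may be arbitrarily small.

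Section~\ref{sec:overview} reviews earlier algorithms, and Section~\ref{sec:passage} collects facts about passage times. The main theorem is in Section~\ref{sec:main}, and its acceptance step is constructed in Section~\ref{sec:coin}. Section~\ref{sec:applications} gives applications, Section~\ref{sec:two} treats two finite boundaries, and Section~\ref{sec:lower} proves lower bounds. Section~\ref{sec:discussion} describes limitations and open problems.

\section{Overview of the exact algorithms}\label{sec:overview}

After the Lamperti transform, the target is the law $\bbQ_y$ of
\begin{equation}\label{eq:sde}
dY_t=\alpha(Y_t)\,dt+dB_t,\qquad Y_0=y,\quad 0\le t\le T.
\end{equation}
Let $A$ be an antiderivative of $\alpha$, let $M_t=\max_{s\le t}Y_s$, and let $T_b$ be the hitting time of $b$. To simulate the path exactly means to draw a finite skeleton with the correct law, and to be able to insert further points afterwards.

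\subsection{Brownian candidates}
By Girsanov's and It\^o's formulae, the density of $\bbQ_y$ with respect to Wiener measure involves $A(Y_T)$ and the time integral of $(\alpha^2+\alpha')(Y_t)$. The algorithms EA1--3 \citep{BR05,BPR06,BPR08} handle this integral by thinning a Poisson process, whose rate must dominate the integrand along the candidate path. Later developments include localization \citep{CH13}, discontinuous drifts \citep{EM14,PRT16} and passage times \citep{HZ19}. \citet{BJL26} obtain finite expected cost for uniformly elliptic diffusions and their bridges in any dimension. They need only values of the coefficients, which they assume to be bounded with bounded derivatives. All these methods use bounds on the size of the drift over the region visited. No such bound holds for a path started at a finite entrance boundary.

\subsection{Bessel candidates}
Suppose that $0$ is an entrance boundary, $\infty$ is natural and $y>0$. Let $\beta(x)=(\delta-1)/(2x)$ with $\delta\ge2$. Theorem~1 of \citet{J13} represents $\bbQ_y$ as the law of a biased Bessel process of dimension $\delta$, conditioned on a Poisson event. Besides absolute continuity (B1) and an integrability condition (B4), it assumes:
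\begin{itemize}
\item[(B2)] $\alpha\in C^1(0,\infty)$.
\item[(B3)] $\alpha^2+\alpha'-\beta^2-\beta'$ is bounded below on $(0,\infty)$.
\end{itemize}
The representation is turned into an algorithm, Bessel-EA1, under one more condition:
\begin{itemize}
\item[(B*)] The function in (B3) is also bounded above.
\end{itemize}
Together these exclude even $\alpha(x)=1+1/x$. The same strategy of matching the singularity has since been used with neutral Wright--Fisher candidates \citep{JS17,SJKS23}.

\section{Passage times}\label{sec:passage}

From now on $\alpha$ is locally integrable on $(0,\infty)$ and bounded below on each $(0,b]$. We define $Y$ by its scale density $e^{-2A}$ and speed density $2e^{2A}$, so that \eqref{eq:sde} holds away from $0$. Put
\[
k(x,x')=e^{2A(x)-2A(x')},\qquad 0<x\le x'.
\]
If $\alpha\ge-R$ on $(0,b]$, then $k(x,x')\le e^{2R(x'-x)}$ there. Feller's integral $\iint_{0<x<x'<b}k$ is therefore finite, and $0$ is either entrance or regular. A regular boundary is taken to be instantaneously reflecting. In both cases $Y$ can be started at $0$.

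Let $\psi=\psi_\lambda$ be the solution of $\cL\psi=\lambda\psi$ determined by $\psi(0)=1$, $\psi'(0)=0$ and
\begin{equation}\label{eq:volterra}
\psi(x)=\psi(a)+\int_a^x\psi'(v)\,dv,\qquad
\psi'(x)=k(a,x)\psi'(a)+2\lambda\int_a^xk(v,x)\psi(v)\,dv
\end{equation}
for $0\le a\le x$, the term $k(a,x)\psi'(a)$ being absent when $a=0$. Picard iteration shows that $\psi$ and $\psi'$ are entire in $\lambda$. For $\lambda>0$ and $0\le y\le b$,
\begin{equation}\label{eq:hit}
\bbE_y e^{-\lambda T_b}=\frac{\psi_\lambda(y)}{\psi_\lambda(b)}=\exp\Big\{-\int_y^bu_\lambda(x)\,dx\Big\},\qquad u_\lambda:=\frac{\psi_\lambda'}{\psi_\lambda};
\end{equation}
see \citet[Chapter~II]{BS02}. We will often use the elementary inequality
\begin{equation}\label{eq:sector}
|\zeta+s|\ge\tfrac12(|\zeta|+s)\qquad\text{if }\Re\zeta\ge-\tfrac12|\zeta|\text{ and }s\ge0.
\end{equation}
Part (ii) of the next lemma is classical, and is included for completeness.

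\begin{lemma}\label{lem:u}
Suppose that $\alpha\ge-R$ on $(0,b]$, where $R\ge1$, and let $0<x\le b$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then $0\le u_\lambda(x)\le2R+\sqrt{2\lambda}$.
\item[(ii)] For $\lambda\notin(-\infty,0]$ we have $\psi_\lambda(x)\ne0$ and $u_\lambda(x)=\int_{(0,\infty)}\frac{\lambda}{\lambda+s}\,\sigma_x(ds)$, where $\sigma_x$ is a positive measure.
\item[(iii)] If $\lambda\neq0$ and $\Re\lambda\ge-|\lambda|/2$, then
\[
|\lambda|\int_0^xk(v,x)\Big|\frac{\psi_\lambda(v)}{\psi_\lambda(x)}\Big|^2dv\le|u_\lambda(x)|\le2u_{|\lambda|}(x).
\]
\item[(iv)] If $\lambda\ge1$, then $k(x,b)\psi_\lambda(x)/\psi_\lambda(b)\le13R^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\lambda>0$ we have $u\ge0$, $u(0+)=0$ and, almost everywhere, $u'=2\lambda-u^2-2\alpha u\le2\lambda-u^2+2Ru$. The last expression is negative when $u>2R+\sqrt{2\lambda}$, which proves (i).

Integrating the derivative of $e^{2A}\psi'\overline\psi$ gives
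\begin{equation}\label{eq:green}
\psi'(x)\overline{\psi(x)}=\int_0^xk(v,x)\big\{|\psi'(v)|^2+2\lambda|\psi(v)|^2\big\}dv.
\end{equation}
For $\lambda\notin(-\infty,0]$ the right side is nonzero, and its imaginary part has the sign of $\Im\lambda$. A holomorphic function on this slit plane that is nonnegative on $(0,\infty)$ and preserves the upper half-plane has the form $a+a'\lambda+\int\lambda(\lambda+s)^{-1}\sigma(ds)$ \citep[Theorem~6.2]{SSV12}. Here $a=u_0(x)=0$, and $a'=0$ by (i). This proves (ii). For (iii), apply \eqref{eq:sector} to \eqref{eq:green} and to (ii).

If $b-x\le1/R$, the left side of (iv) is at most $e^2$. Otherwise, restrict the integral for $\psi'(b)$ in \eqref{eq:volterra} to $[x,x+1/R]$. This gives $u_\lambda(b)\ge2\lambda e^{-2}R^{-1}k(x,b)\psi(x)/\psi(b)$, and (iv) follows from (i).
\end{proof}

For $R\ge2$, call $\tau$ an \emph{$R$-passage} if it is a sum of at most $R$ independent terms, each distributed as $T_b$ under $\bbQ_x$, where $0\le x\le b\le R$ and $\alpha\ge-R$ on $(0,b]$. The points $x,b$ and the drift may vary from term to term. We write $\hat f(\lambda)$ for $\bbE e^{-\lambda\tau}$, continued to the slit plane by \eqref{eq:hit}. We invert this transform on a contour bent to the left, as is usual in numerical inversion \citep{T79}.

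\begin{lemma}\label{lem:contour}
Let $\tau$ be an $R$-passage and let $\lambda_0\ge1$. Put $\theta=1/(64R^6)$ and $\gamma(s)=\lambda_0+1-\theta|s|+is$ for $s\in\mathbb R$. If $|\lambda-\gamma(s)|\le1/2$, then $\Re\lambda\ge-|\lambda|/2$, $\ 1/2\le|\lambda|\le\lambda_0+2+2|s|$, and
\begin{equation}\label{eq:envelope}
|e^\lambda\hat f(\lambda)|\le Ce^{\lambda_0}\hat f(\lambda_0)e^{-\theta|s|/2}
\end{equation}
with $C$ absolute. On $(0,\infty)$, $\tau$ has the continuous density
\begin{equation}\label{eq:inversion}
f(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}\hat f(\lambda)\,d\lambda.
\end{equation}
Replacing $\hat f(\lambda)$ by $\hat f(\lambda)/\lambda$ gives $\bbP(\tau\le t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:u}, $\hat f=e^{-\Phi}$, where $\Phi(\lambda)=\int\lambda(\lambda+v)^{-1}\sigma(dv)$ and $\Phi(r)\le2R^3(1+\sqrt r)$ for $r>0$. Write $\lambda=\lambda_0+\zeta$, so that
\[
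\Phi(\lambda)-\Phi(\lambda_0)=\int\frac{v}{\lambda_0+v}\cdot\frac{\zeta}{\zeta+\lambda_0+v}\,\sigma(dv).
\]
Suppose that $\Re\zeta\ge-\vartheta|\zeta|$ with $0\le\vartheta\le1/2$. For $w>0$, \eqref{eq:sector} gives
\[
\Re\frac{\zeta}{\zeta+w}=\frac{|\zeta|^2+w\Re\zeta}{|\zeta+w|^2}\ge-\frac{4\vartheta|\zeta|}{|\zeta|+w}.
\]
Hence $\Re\Phi(\lambda)\ge\Phi(\lambda_0)-4\vartheta\Phi(|\zeta|)$, and so
\begin{equation}\label{eq:growth}
|\hat f(\lambda)|\le\hat f(\lambda_0)\exp\big\{8\vartheta R^3(1+|\zeta|^{1/2})\big\}.
\end{equation}
On the disc about $\gamma(s)$ we have $-\theta|\Im\zeta|\le\Re\zeta\le3/2-\theta|s|$ and $|\zeta|\le2(1+|s|)$. These imply the stated bounds on $\lambda$, and allow $\vartheta=\theta$. Since
\[
8\theta R^3\sqrt{2(1+|s|)}\le\tfrac12\theta(1+|s|)+64\theta R^6,
\]
we obtain \eqref{eq:envelope}.

The continuous function $t\mapsto\bbE(t-\tau)^+$ has transform $\hat f(\lambda)/\lambda^2$, which is integrable on the line $\Re\lambda=\lambda_0+1$. The inversion formula therefore holds on that line. By \eqref{eq:growth} with $\vartheta=(\Re\zeta)^-/|\zeta|$, the function $e^{\lambda t}\hat f(\lambda)$ is bounded between the line and $\gamma$, so the line can be moved to $\gamma$. There the integrand decays exponentially, locally uniformly in $t>0$. Differentiating once and twice in $t$ completes the proof.
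\end{proof}

The next formula is essentially that of \citet{CFS87}. We derive it in the present generality.

\begin{lemma}\label{lem:joint}
If $Y$ does not explode, then for $y\ge0$ and $t>0$ the pair $(Y_t,M_t)$ has density
\begin{equation}\label{eq:joint}
g_t(y;z,b)=2k(z,b)f_{y,z,b}(t),\qquad z>0,\quad b>y\vee z,
\end{equation}
and $g_t=0$ elsewhere. Here $f_{y,z,b}$ is the density of the sum of independent passage times from $y$ to $b$ and from $z$ to $b$.
\end{lemma}

\begin{proof}
The process killed at $b$ has resolvent density
\[
2e^{2A(z)}\psi_\lambda(y)\psi_\lambda(z)\int_{y\vee z}^be^{-2A(v)}\psi_\lambda(v)^{-2}\,dv
\]
with respect to $dz$ \citep[Chapter~II]{BS02}. Its derivative in $b$ is $2k(z,b)\psi_\lambda(y)\psi_\lambda(z)/\psi_\lambda(b)^2$, the Laplace transform of \eqref{eq:joint}. So, for $\varphi\in C_c([0,\infty)^2)$, we have $\bbE_y\varphi(Y_t,M_t)=\iint\varphi\,g_t$ for almost every $t$. The left side is continuous in $t$. So is the right side, because \eqref{eq:inversion} and \eqref{eq:growth} bound $f_{y,z,b}(t)$ uniformly for bounded $b$ and for $t$ in compact subsets of $(0,\infty)$.
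\end{proof}

\section{An exact algorithm using passage times}\label{sec:main}

In place of (B1--4) and (B*), we assume the following for known constants $K,L,d,\kappa\ge0$:
\begin{itemize}
\item[(C1)] $\alpha$ is locally integrable on $(0,\infty)$, and $A$ can be evaluated at any $x>0$.
\item[(C2)] $\alpha(x)\ge-K(1+x)^d$ for all $x>0$.
\item[(C3)] $\alpha(x)\le K+\kappa x$ for all $x\ge L$.
\end{itemize}
Nothing restricts $\alpha$ from above on $(0,L)$. Bessel-EA1 also uses $A$, through its endpoint density, together with $\alpha$ and $\alpha'$.

We work in the usual real-number model \citep{D86}. One unit of cost is charged for an arithmetic operation, comparison, integer part, elementary function, uniform variate or evaluation of $A$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (C1--3). Let $y\ge0$ and $T>0$, and put $N=K+L+y+T+1/T$. The algorithm Passage-EA below returns a pair with exactly the law of $(Y_T,M_T)$ under $\bbQ_y$. Its expected cost is at most $CN^c$, where $c$ depends only on $d$, and $C$ only on $d$ and an upper bound for $\kappa T$. In particular, $C$ and $c$ are absolute constants when $d=\kappa=0$.
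\end{theorem}

By a \emph{coin for $p$} we mean a procedure that simulates an event of probability $p$ at an expected cost bounded by an absolute constant. A coin for $p$ yields one for $ap$ whenever $a\in[0,1]$ is known; we call this \emph{thinning}. The theorem rests on the following result, proved in Section~\ref{sec:coin}.

\begin{proposition}\label{prop:coin}
There are absolute constants $C_*,c_*\ge1$ with the following property. Let $\tau$ be an $R$-passage whose drifts satisfy (C1) on the intervals involved. Let $\lambda_0\ge1$, and let $H\ge\hat f(\lambda_0)$ be known. Then there is a coin for
\[
\frac{f(1)}{C_*e^{2\lambda_0}R^{c_*}H}.
\]
Also, $\bbP(\tau\le1)$ can be computed to any prescribed accuracy in almost surely finite time.
\end{proposition}

\begin{proposition}\label{prop:density}
Assume (C1--3) and let $r\ge0$. Then $Y$ does not explode, and for all $z,b>0$ there is a coin for $(1+b)^rg_T(y;z,b)/(CN^c)$. Here $c$ depends only on $(d,r)$, and $C$ only on $(d,r)$ and an upper bound for $\kappa T$.
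\end{proposition}

\begin{proof}
The process $T^{-1/2}Y_{Tt}$ has drift $\sqrt T\alpha(\sqrt Tx)$. It satisfies (C1--3) with $K$ and $L$ replaced by $n=N^{d+2}\ge4$, and with $\kappa$ replaced by $\kappa T$. It starts in $[0,n]$. Rescaling changes $(1+b)^rg_T$ by a known factor of at most $N^{r+1}$, which thinning absorbs. We may therefore assume that $T=1$ and $K=L=n\ge y$.

Put
\[
p=r+(c_*+2)(d+1),\qquad \lambda_0=p^2+p(1+2\kappa),\qquad V(x)=n^p+\{(x-n)^+\}^p.
\]
For $x=n+v$ with $v\ge0$, (C3) gives $\alpha(x)\le(1+2\kappa)(n\vee v)$. Hence $\cL V\le\lambda_0V$ on $(0,\infty)$. Let $\psi=\psi_{\lambda_0}$. The function $e^{2A}(\psi'V-\psi V')$ vanishes at $0+$ and has derivative $2e^{2A}\psi(\lambda_0V-\cL V)\ge0$. Thus $\psi/V$ is nondecreasing, and
\[
\frac{\psi(y)}{\psi(b)}\le\frac{V(y)}{V(b)}\le\Big(\frac{3n}{n+b}\Big)^p,\qquad b\ge y.
\]
By \eqref{eq:hit}, this rules out explosion.

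If $b\le y\vee z$, the required probability is zero. Otherwise the time in Lemma~\ref{lem:joint} is an $R$-passage with $R=(n+b)^{d+1}$. By Lemma~\ref{lem:u}(iv) we may take
\[
H=\frac{13R^2}{k(z,b)}\Big(\frac{3n}{n+b}\Big)^p.
\]
Proposition~\ref{prop:coin} then supplies a coin for
\[
\frac{(n+b)^r\,g_1(y;z,b)}{26C_*e^{2\lambda_0}(3n)^p},
\]
and thinning replaces $(n+b)^r$ by $(1+b)^r$.
\end{proof}

\medskip
\noindent\begin{minipage}{\textwidth}
{\bf Exact algorithm using passage times (Passage-EA)}

\smallskip
\begin{tabular}{lp{0.85\textwidth}}
\hline
1. & Draw independent uniform variables $U,U'$ on $(0,1)$. Set $b=1/U-1$ and $z=U'/U$.\\
2. & Toss the coin of Proposition~\ref{prop:density} with $r=3$.\\
3. & On success, output $(Y_T,M_T)=(z,b)$. On failure, go back to Step 1.\\
\hline
\end{tabular}
\end{minipage}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proposal has density $(1+b)^{-3}$ on $\{b>0,\ 0<z<1+b\}$, and $g_T$ vanishes outside this set. A trial therefore proposes and accepts $(z,b)$ with density $g_T(y;z,b)/(CN^c)$. The output has density $g_T$, and the number of trials is geometric with mean $CN^c$. Each trial has bounded expected cost, so Wald's identity gives the result.
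\end{proof}

By the Markov property, repeated calls produce a skeleton at any finite set of times. The expected cost remains polynomial in $N$ and the reciprocal of the smallest spacing, since Proposition~\ref{prop:density} bounds all moments of the successive starting points. Once the maxima are discarded, the skeleton can be refined retrospectively as follows. Write $q_t(x,z)=\int g_t(x;z,b)\,db$ for the transition density.

\begin{theorem}\label{thm:bridge}
Assume (C1--3). Let $0<s<T$ and $N_s=N+1/s+1/(T-s)$. For any $z>0$ with $q_T(y,z)>0$, the law of $Y_s$ given $Y_T=z$ can be sampled exactly at expected cost at most
\[
\frac{CN_s^c}{(1+z)^2q_T(y,z)},
\]
where $C$ and $c$ depend on the same quantities as in Theorem~\ref{thm:main}. Averaged over the law of $Y_T$, the cost is at most $CN_s^c$.
\end{theorem}

\begin{proof}
Let $r\ge1$ and $t\le T$. Draw $b$ with density $r(1+z)^r(1+b)^{-r-1}$ on $(z,\infty)$, and apply Proposition~\ref{prop:density} with exponent $r+1$. After thinning, this is a coin for
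\[
\frac{(1+z)^rq_t(x,z)}{C_r(K+L+x+t+1/t)^{c_r}}.
\]
The bounds implicit in these coins, together with \eqref{eq:inversion} and dominated convergence, show that $q_t$ is continuous and satisfies the Chapman--Kolmogorov equation pointwise.

Now propose $x$ with density $(1+x)^{-2}$ on $(0,\infty)$. With $r=c_2+2$, accept if independent coins for
\[
\frac{(1+x)^{r}q_s(y,x)}{C_rN_s^{c_r}}\qquad\text{and}\qquad
\frac{(1+z)^2q_{T-s}(x,z)}{C_2N_s^{c_2}(1+x)^{c_2}}
\]
both succeed. An accepted $x$ has density proportional to $q_s(y,x)q_{T-s}(x,z)$. The acceptance probability is $(1+z)^2q_T(y,z)/(C_rC_2N_s^{c_r+c_2})$.
\end{proof}

The growth conditions at infinity serve only to bound the cost.

\begin{proposition}\label{prop:general}
Assume (C1), that $Y$ does not explode, and that a lower bound for $\alpha$ on $(0,b]$ is available for each $b$. Then for every $y\ge0$ the pair $(Y_T,M_T)$ can be simulated exactly in almost surely finite time.
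\end{proposition}

\begin{proof}
Rescale so that $T=1$. Draw a uniform $U$, and find the least integer $I>y$ with $\bbQ_y(T_I\le1)<U$. Each comparison is almost surely decided in finite time, by the last part of Proposition~\ref{prop:coin}. Then $I$ has the law of $\lfloor M_1\rfloor+1$. Choose $R\ge2\vee I$ with $\alpha\ge-R$ on $(0,I]$. Taking $\lambda_0=1$ and $H=13R^2/k(z,b)$ gives a coin for a constant multiple of $g_1(y;z,b)$. Use it to reject from the uniform law on $(0,I)\times(I-1,I)$.
\end{proof}

\section{Simulating the acceptance event}\label{sec:coin}

We now prove Proposition~\ref{prop:coin}. Throughout this section, $C$ denotes an absolute constant that may change from line to line.

There are two obstacles. First, $n$ values of a monotone function determine its integral only to within order $1/n$. Refining such bounds until they separate from a uniform variable, as in the series method \citep{D86}, has infinite expected cost. Second, unbiased estimators can replace bounds \citep{LKPR11}, but ours are signed and their mean has no useful lower bound. Signed estimators cannot in general be made nonnegative \citep{JT15}. We overcome both obstacles with a second estimator, which carries no guarantee but typically converges slightly faster.

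\subsection{Coins from estimators}

Let $x$ be a complex number or an element of the complex space $\ell^\infty$, with $\|x\|\le1$. Say that $x$ has \emph{price} $P\ge1$ if, for every $\eps\in(0,1]$, we can generate:
\begin{itemize}
\item[(E1)] $X$ with $\bbE X=x$ and $\|X-x\|\le\eps$ almost surely, at expected cost at most $P\eps^{-1}$;
\item[(E2)] $Z$ with $\bbE\|Z-x\|\le\eps$, at expected cost at most $P\eps^{-8/9}$.
\end{itemize}
We call $\eps$ the accuracy. Estimators of sequences are finitely supported, and writing their entries counts towards the cost. Every call uses fresh randomness. A vector of $m$ numbers of price $P$ has price $Cm^2P$.

\begin{lemma}\label{lem:factory}
If $p\in[0,1]$ has price $P$, then an event of probability $p/28$ can be simulated at expected cost at most $CP$.
\end{lemma}

\begin{proof}
Take real parts of all estimators. For $j\ge0$, let $X_j$ be of type (E1) with accuracy $2^{-j}$, and let $J=\min\{j:X_j\ge2^{1-j}\}$. Then $J$ is finite if and only if $p>0$, and
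\begin{equation}\label{eq:J}
J\ge j\ \Longrightarrow\ p\le6\cdot2^{-j},\qquad\qquad J=j\ \Longrightarrow\ p\ge2^{-j}.
\end{equation}
The \emph{screening test} at level $j$ draws $Z$ of type (E2) with accuracy $\eps_j=2^{-j-3}(j+1)^{-2}$, and passes if $Z\ge2^{-j-1}$. Let $\pi_j$ be the probability of passing. By Markov's inequality,
\begin{equation}\label{eq:pi}
p\ge2^{-j}\ \Longrightarrow\ \pi_j\ge\tfrac34,\qquad\qquad p\le2^{-j-2}\ \Longrightarrow\ \pi_j\le(j+1)^{-2}.
\end{equation}

The linear Bernoulli factory of \citet{H16} turns independent events of unknown probability $q\in[0,1/4]$ into an event of probability $2q$, using a bounded expected number of them. When $\pi_j\ge3/4$, we can therefore simulate an event of probability
\[
\frac1{2\pi_j}=\sum_{i\ge0}2^{-i-1}\{2(1-\pi_j)\}^i
\]
with a bounded expected number of screening tests. Now proceed as follows.
\begin{enumerate}
\item Draw $j\ge0$ with probability $2^{-j-1}$.
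\item Run the screening test at level $j$. Fail unless it passes.
\item Generate $X_0,\dots,X_{J\wedge j}$. Fail unless $J=j$.
\item Simulate an event of probability $1/(2\pi_j)$. Fail unless it occurs.
\item Draw a fresh copy $X_j'$ of $X_j$, and succeed with probability $2^jX_j'/7$.
\end{enumerate}
If Step 4 is reached, \eqref{eq:J} and \eqref{eq:pi} show that $\pi_j\ge3/4$ and $0\le X_j'\le7\cdot2^{-j}$. The last two steps are thus well defined. The probability of success is
\[
\sum_{j:\,\bbP(J=j)>0}2^{-j-1}\,\pi_j\,\bbP(J=j)\,\frac1{2\pi_j}\,\frac{2^jp}7=\frac p{28}.
\]

Steps 2 and 4 have expected cost at most $CP\sum_j2^{-j}\eps_j^{-8/9}\le CP$. Given $j$ and a pass in Step 2, Steps 3 and 5 have expected cost at most $CP\min(2^j,1/p)$, by \eqref{eq:J}. Finally, \eqref{eq:pi} gives
\[
\sum_j2^{-j}\pi_j\min(2^j,1/p)\le\sum_{j:\,2^{-j}\ge4p}(j+1)^{-2}+\sum_{j:\,2^{-j}<4p}\frac{2^{-j}}p\le10.\qedhere
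\]
\end{proof}

Offsetting a cost of order $1/p$ by incurring it with probability of order $p$ is also used by \citet{PN26}. The screening test is what makes the sum over the unknown scale of $p$ converge. The next lemma combines standard debiasing devices \citep[see][]{RG15} while preserving the almost sure bound in (E1).

\begin{lemma}\label{lem:calculus}
\begin{itemize}
\item[(i)] If $x_l$ has price $P(l+1)^a$ for each $l\ge0$, then $\sum_l4^{-l-1}x_l$ has price $C_aP$.
\item[(ii)] Let $x$ have price $P$. Let $F$ be holomorphic, with $|F|\le1$, on the open ball of radius $\rho\le1$ about $x$. Suppose that $F$ can be evaluated at a vector with $m$ nonzero entries at cost $P'(1+m)$, where $P'\ge1$. Then $F(x)$ has price $CPP'/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $l_0$ be least with $4^{-l_0}\le\eps/4$. For $l<l_0$, estimate $x_l$ with accuracy $1\wedge2^l\eps$. These terms contribute an error of at most $\eps/2$. For (E2), drop the remaining terms. For (E1), draw one $l\ge l_0$ with probability $2^{l_0-l-1}$, and add $2^{l+1-l_0}4^{-l-1}X_l$, where $X_l$ has accuracy $1$. This is unbiased for the tail and has norm at most $4^{-l_0}$, while the tail has norm at most $4^{-l_0}/3$. With $\nu=1$ for (E1) and $\nu=8/9$ for (E2), the expected cost is at most
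\[
C_aP(l_0+1)^a+CP\sum_{l<l_0}(l+1)^a\{1+(2^l\eps)^{-\nu}\}\le C_aP\eps^{-\nu}.
\]

(ii) By the Schwarz lemma, $|F(w)-F(x)|\le2\|w-x\|/\rho$ on the ball. For (E2), draw $Z$ with accuracy $\rho\eps/2$, and $X$ of type (E1) with accuracy $\rho/4$. Replace $Z$ by $X$ if $\|Z-X\|>\rho/2$. This does not increase the error and puts $Z$ in the ball. Return $F(Z)$.

For (E1), put $\eta=\rho\eps/24$ and draw $m\ge1$ with probability $2^{-m}$. Draw $X_0,\dots,X_m$ of type (E1) with accuracy $\eta$, and $\xi_1,\dots,\xi_m$ uniform on the unit circle, all independently. With $t=\rho/(4m\eta)$, set
\[
W_m=\frac{\overline{\xi_1\cdots\xi_m}}{m!\,t^m}\,F\Big(X_0+t\sum_{i=1}^m\xi_i(X_i-X_0)\Big),
\]
and return $F(X_0)+2^mW_m$. The argument of $F$ is within $\eta+\rho/2$ of $x$. Averaging $W_m$ over the $\xi_i$ gives
\[
\frac1{m!}D^mF(X_0)[X_1-X_0,\dots,X_m-X_0].
\]
Averaging next over $X_1,\dots,X_m$ gives the $m$th term in the Taylor series of $F(x)$ about $X_0$. The estimator is therefore unbiased. Since $|W_m|\le(4e\eta/\rho)^m$, its error is at most $(2+8e)\eta/\rho\le\eps$. Both procedures have the stated cost.
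\end{proof}

\subsection{Iterated integrals}

Consider a \emph{block} $[a,a']$ of length $D>0$ on which $\alpha\ge-R$, where $RD\le1/14$. For $l\ge0$ and $\iota\in\{0,1\}$, define
\begin{equation}\label{eq:I}
I_l^\iota=\frac1{2D^l}\int_{a<x_1<\dots<x_l<a'}\ \prod_{\substack{0\le i\le l\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}k(x_i,x_{i+1})\,dx_1\cdots dx_l,
\end{equation}
where $x_0=a$ and $x_{l+1}=a'$. If $a=0$ we set $I_l^0=0$. The next lemma draws on the observation of \citet{N92} that adaptive randomized quadrature of monotone functions beats the rate $1/n$.

\begin{lemma}\label{lem:integrals}
The number $I_l^\iota$ has price $C(l+1)^2$.
\end{lemma}

\begin{proof}
The case $l=0$ is explicit. Rescale the block to $[0,1]$, so that $R\le1/14$ and $A_0(x)=A(x)+Rx$ is nondecreasing. For $x\le x'$,
\[
k(x,x')=e^{2R|x-x'|}k_0(x,x'),\qquad\text{where }k_0(x,x'):=e^{-2|A_0(x)-A_0(x')|}.
\]
Let $G$ be the integrand of \eqref{eq:I} on $[0,1]^l$, including the factor $1/2$ and the ordering constraint. Then $0\le G\le1$. Each variable $x_i$ occurs in exactly one factor $k$, paired with some $x'\in\{x_{i-1},x_{i+1}\}$. As a function of $x=x_i$ alone, $G$ is therefore a constant in $[0,1]$ times
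\begin{equation}\label{eq:section}
\mathbf 1\{x_{i-1}<x<x_{i+1}\}\,e^{2R|x-x'|}k_0(x,x').
\end{equation}
This has total variation at most $C$.

\emph{The partition.} Divide $[0,1]$ into $m$ equal coarse intervals, and each of these into $m^3$ equal cells. Call a cell \emph{bad} if $k_0(\cdot,z)$ oscillates by more than $1/m$ on it, for one of the two endpoints $z$ of its coarse interval. If $a=0$, omit the test for $z=0$ and declare the first cell bad. Each tested function is monotone on its coarse interval, with values in $[0,1]$. So there are at most $2m^2$ bad cells, and they are identified by the values of $A$ at the cell endpoints. Split each bad cell into $m^2$ equal cells. There are now at most $3m^4$ cells.

\emph{The estimator.} For $1\le i\le l$, let $\nu_i$ put mass $|\Delta|$ at a uniform point of each cell $\Delta$, all points being independent. Then $X=\int G\,d\nu_1\cdots d\nu_l$ is unbiased. Apart from the ordering constraint, $G$ is a product of functions of single variables. Hence $l$ passes of cumulative sums compute $X$ at cost $Clm^4$.

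\emph{The error.} We have
\[
X-I_l^\iota=\sum_{i=1}^l\Big(\int G_i\,d\nu_i-\int_0^1G_i(x)\,dx\Big),
\]
where $G_i(x_i)$ is the integral of $G$ against $\nu_1,\dots,\nu_{i-1}$ in the earlier variables and Lebesgue measure in the later ones. Given $\nu_1,\dots,\nu_{i-1}$, the $i$th term is a sum over cells of independent centred variables, bounded by $|\Delta|\osc_\Delta G_i$. Here oscillations are taken over open cells. Since $\sum_\Delta\osc_\Delta G_i\le C$, we get $|X-I_l^\iota|\le Clm^{-4}$ almost surely. This gives (E1).

Let $\Delta$ be a cell that was not split. Suppose that neither $x_{i-1}$ nor $x_{i+1}$ lies in the interior of its coarse interval. Then the indicator in \eqref{eq:section} is constant on $\Delta$, and $k_0(x,x')=k_0(x,z)k_0(z,x')$ for a tested endpoint $z$. (When $a=0$ we have $\iota=1$, so the partner $x'$ is never $x_0$.) Thus \eqref{eq:section} oscillates by at most $C/m$ on $\Delta$. The excluded values of $(x_{i-1},x_{i+1})$ have measure at most $2/m$, and so $\osc_\Delta G_i\le C/m$. The other cells have length $m^{-6}$. The conditional variance of the $i$th term is therefore at most
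\[
\sum_\Delta|\Delta|^2(\osc_\Delta G_i)^2\le Cm^{-9}+Cm^{-12}.
\]
Hence $\bbE|X-I_l^\iota|\le Clm^{-9/2}$, which gives (E2).
\end{proof}

\subsection{From blocks to the passage-time density}

Let $\tau$ be an $R$-passage, let $\omega\ge R$, and put $h=1/(14\omega)$. For each term of $\tau$, cut its interval $[0,b]$ at its starting point and at the multiples of $h$. This gives at most $15\omega^2$ blocks per term, and at most $15\omega^3$ in all. Let $\bv\in\ell^\infty$ list the numbers $4^{-l-1}I_l^\iota$ over all blocks, $l$ and $\iota$. By Lemmas~\ref{lem:integrals} and~\ref{lem:calculus}(i), $\bv$ has price $C\omega^6$.

Iterating \eqref{eq:volterra} shows that the column vector $(\psi,\psi')$ is carried across a block by the matrix
\begin{equation}\label{eq:transfer}
\begin{pmatrix}\mathsf a&\mathsf b\\ \mathsf c&\mathsf d\end{pmatrix}
=2\sum_{j\ge0}(2\lambda D^2)^j
\begin{pmatrix}I^1_{2j}&DI^0_{2j+1}\\ 2\lambda DI^1_{2j+1}&I^0_{2j}\end{pmatrix}.
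\end{equation}
If $a>0$, its determinant is $k(a,a')$, by Liouville's formula. For $|\lambda|\le\omega^2$, each entry is a linear functional of $\bv$ whose coefficient at order $l$ has modulus at most $12\omega2^{-l}$. Each functional thus has norm at most $24\omega$.

Let $0=a_0<a_1<\cdots$ be the cuts for one term. The numbers $u_i=u_\lambda(a_i)$ and $r_i=\psi(a_{i+1})/\psi(a_i)$ satisfy
\begin{equation}\label{eq:recursion}
u_0=0,\qquad r_i=\mathsf a_i+\mathsf b_iu_i,\qquad u_{i+1}=\frac{\mathsf c_i+\mathsf d_iu_i}{r_i}.
\end{equation}
The transform $\hat f(\lambda)$ is the product of $1/r_i$ over all terms and all blocks above their starting points. Write $\hat f(\lambda;\bw)$ for the result of this calculation with $\bw\in\ell^\infty$ in place of $\bv$. Errors could in principle grow exponentially along \eqref{eq:recursion}. The next lemma shows that they do not.

\begin{lemma}\label{lem:stable}
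There is an absolute constant $c_0\in(0,1)$ with the following property. If $\Re\lambda\ge-|\lambda|/2$, $\ 1/2\le|\lambda|\le\omega^2$ and $\|\bw-\bv\|<\rho:=c_0\omega^{-12}$, then no denominator in the calculation vanishes, and $|\hat f(\lambda;\bw)|\le2|\hat f(\lambda)|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:u}(i,iii), $|u_\lambda|\le7\omega$. So $|\psi|$ changes by a factor of at most $e^{1/2}$ over a distance $h$, and $|r_i|\ge e^{-1/2}$. We claim that
\begin{equation}\label{eq:amplify}
k(x,x')\,|\psi(x)/\psi(x')|^2\le C\omega^2,\qquad0<x\le x'\le b.
\end{equation}
This is clear if $x'-x\le h$. Otherwise, apply Lemma~\ref{lem:u}(iii) at $x'$ and restrict the integral to $[x,x+h]$. There the integrand is at least $e^{-8/7}$ times the left side of \eqref{eq:amplify}, which is therefore at most $7e^{8/7}\omega/(|\lambda|h)$.

Mark the quantities computed from $\bw$ with tildes, and put $e_i=|\tilde u_i-u_i|$. Let $\eta=c_1\omega^{-4}$. We choose the absolute constant $c_1$ small first, and then $c_0\le c_1$ small. We prove by induction that $e_i\le\eta$, starting from $e_0=0$.

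If $e_i\le\eta$, then
\begin{equation}\label{eq:ratio}
|\tilde r_i/r_i-1|\le C(\omega\eta+\omega^2\rho)\le Cc_1\omega^{-3}.
\end{equation}
Changing the input of the exact map in \eqref{eq:recursion} from $u_i$ to $u_i+\zeta$ changes its output by $(\mathsf a_i\mathsf d_i-\mathsf b_i\mathsf c_i)\zeta/\{r_i(r_i+\mathsf b_i\zeta)\}$. Changing the matrix then alters the numerator and denominator by at most $C\omega^2\rho$. The numerator has modulus at most $C\omega^2$, and the denominator is bounded away from zero. Hence
\[
e_{i+1}\le(1+C\omega\eta)\frac{k(a_i,a_{i+1})}{|r_i|^2}\,e_i+C\omega^4\rho,
\]
where the first term is absent for $i=0$. Products of consecutive factors $k(a_i,a_{i+1})/|r_i|^2$ telescope, and are bounded by \eqref{eq:amplify}. The product of at most $15\omega^2$ factors $1+C\omega\eta$ is at most $2$. So if $e_0,\dots,e_i\le\eta$, then $e_{i+1}\le C\omega^8\rho\le\eta$. This completes the induction. Multiplying \eqref{eq:ratio} over at most $15\omega^3$ blocks proves the lemma.
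\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
Take $\theta$ and $\gamma$ from Lemma~\ref{lem:contour}, and put $S_m=\lceil4m/\theta\rceil$. Let $Q_0=0$. For $m\ge1$, let $Q_m(\varphi)$ be the approximation to
\[
\frac1{2\pi i}\int_{-S_m}^{S_m}e^{\gamma(s)}\varphi(\gamma(s))\gamma'(s)\,ds
\]
obtained by replacing the integrand, on each interval $(j/16,(j+1)/16)$, by its interpolating polynomial at $m$ equally spaced interior points.

Suppose that $\varphi$ is holomorphic, with $|\varphi|\le4|\hat f|$, on the discs $|\lambda-\gamma(s)|<1/2$ for $|s|\le S_{m+1}$. By \eqref{eq:envelope} and Cauchy's estimate, the $m$th derivative of the integrand is at most $Cm!\,4^me^{\lambda_0}He^{-\theta|s|/2}$. The interpolation error is therefore at most $C4^{-m}e^{\lambda_0}He^{-\theta|s|/2}$, and likewise at order $m+1$. Also $\int_{|s|>S_m}e^{-\theta|s|/2}ds\le4e^{-2m}/\theta$. It follows that
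\begin{equation}\label{eq:quadrature}
|Q_{m+1}(\varphi)-Q_m(\varphi)|\le4^{-m-1}\Lambda,\qquad\Lambda:=C_1e^{\lambda_0}R^6H,
\end{equation}
for an absolute constant $C_1$. The same estimates give $Q_m(\hat f)\to f(1)$.

For each $m\ge0$, construct the blocks and their vector $\bv_m$ using $\omega^2=\lambda_0+2+2S_{m+1}$. Define
\[
F_m(\bw)=4^{m+1}\Lambda^{-1}(Q_{m+1}-Q_m)\big(\hat f(\,\cdot\,;\bw)\big).
\]
By Lemmas~\ref{lem:contour} and~\ref{lem:stable}, $\hat f(\lambda;\bw)$ is holomorphic in $\lambda$ on the discs above, and in $\bw$ on the ball of radius $c_0\omega^{-12}$ about $\bv_m$. By \eqref{eq:quadrature}, $|F_m|\le1$ on that ball. The quadrature weights and the recursions can be computed in a number of operations polynomial in $m$ and $\omega$, times one plus the number of nonzero entries of $\bw$.

Lemma~\ref{lem:calculus}(ii) shows that $F_m(\bv_m)$ has price $C\{(R+\lambda_0)(m+1)\}^a$, with $a$ absolute. By Lemma~\ref{lem:calculus}(i),
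\[
f(1)/\Lambda=\sum_{m\ge0}4^{-m-1}F_m(\bv_m)\in[0,1]
\]
has price $P=C_2e^{\lambda_0}R^a$, for an absolute constant $C_2$. Run the procedure of Lemma~\ref{lem:factory} with probability $1/P$, and fail otherwise. This has bounded expected cost and succeeds with probability $f(1)/(28\Lambda P)$, as required.

For the last assertion, repeat the argument with $\lambda_0=H=1$ and with $\hat f(\lambda;\bw)/\lambda$ in place of $\hat f(\lambda;\bw)$. Then (E1) estimates $\bbP(\tau\le1)$ with any guaranteed accuracy.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Boundaries of Bessel type}
We first check that no drift covered by the Bessel algorithm has been lost.

\begin{proposition}\label{prop:bessel}
If $0$ is an entrance boundary and (B2) and (B3) hold, then $\alpha$ is bounded below on each $(0,b]$. If (B*) also holds, then (C2) and (C3) hold with $d=\kappa=0$.
\end{proposition}

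\begin{proof}
We have $\beta^2+\beta'=(\delta-1)(\delta-3)/(4x^2)\ge-1/(4x^2)$. So (B3) gives $\alpha^2+\alpha'\ge-1/(4x^2)-a$ for some $a>0$. Put $\beta_0=1/(2x)-ax$ and $w=\alpha-\beta_0$, and let $W$ be an antiderivative of $w$. On $(0,a^{-1/2}]$ we have $\beta_0^2+\beta_0'\le-1/(4x^2)-a$, and hence $w'+w^2+2\beta_0w\ge0$. Equivalently, $xe^{-ax^2}(e^W)'$ is nondecreasing there.

Suppose that $w(x_0)<0$ at some point of this interval. Then, for some $\eps>0$, we have $(e^W)'\le-\eps/x$ and so $e^{W(x)}\ge\eps\log(x_0/x)$ on $(0,x_0)$. The scale density is a constant times $x^{-1}e^{ax^2-2W}$, and is then integrable at $0$. This is impossible at an entrance boundary. Thus $\alpha\ge\beta_0$ near $0$, and continuity gives the first claim.

Under (B*), $\alpha'\le a_1^2-\alpha^2$ on $[1,\infty)$ for some $a_1>0$. Hence $\alpha\le\alpha(1)\vee a_1$ there. Also $\alpha\ge-a_1$ there, since otherwise $\alpha$ would reach $-\infty$ at a finite point.
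\end{proof}

Theorem~\ref{thm:main} therefore covers every drift to which Bessel-EA1 applies, including the population growth model of \citet{J13}. Given local lower bounds for the drift, Proposition~\ref{prop:general} covers every drift in Theorem~1 of that paper, without (B*).

\subsection{An interest rate model}
Combine the nonlinear drift of \citet{A96} with a square-root volatility:
\[
dX_t=\big(a_{-1}X_t^{-1}-a_0+a_1X_t-a_2X_t^2\big)dt+2\sqrt{X_t}\,dB_t,\qquad a_{-1},a_2>0.
\]
Then $Y=\sqrt X$ satisfies \eqref{eq:sde} with
\[
\alpha(x)=\frac{a_{-1}}{2x^3}-\frac{a_0+1}{2x}+\frac{a_1x}2-\frac{a_2x^3}2.
\]
Condition (B*) fails at both ends of the state space, for every $\delta$. Conditions (C1--3) hold with $d=3$ and $\kappa=0$. The model can thus be simulated exactly from any $X_0\ge0$, and the expected cost stays bounded as $X_0\downarrow0$.

\section{Two finite entrance boundaries}\label{sec:two}

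For two finite boundaries, \citet{J13} returns to Brownian candidates, with layers accumulating at both ends. Here the uniform cost bound carries over. Let $\alpha$ be locally integrable on $(0,\ell)$, and suppose that $A$ can be evaluated there. Assume that for known $K\ge0$ and $0<a_1<a_2<\ell$,
\begin{equation}\label{eq:two}
\alpha\ge-K\ \text{ on }(0,a_2],\qquad\alpha\le K\ \text{ on }[a_1,\ell).
\end{equation}
As before, each endpoint is entrance or instantaneously reflecting.

\begin{theorem}\label{thm:two}
Under \eqref{eq:two}, $Y_T$ can be simulated exactly from any $y\in[0,\ell]$ at expected cost at most $CN^c$. Here $N=K+\ell+(a_2-a_1)^{-1}+T+1/T$, and $C,c$ are absolute constants.
\end{theorem}

\begin{proof}
Rescale so that $T=1$. Then $K$, $\ell$ and $(a_2-a_1)^{-1}$ are at most $n=N^2$. Applying the reflection $x\mapsto\ell-x$ if necessary, assume that $y<a_2$.

Divide the path into legs $y\to a_2\to a_1\to a_2\to\cdots$. Let $i$ be the number of legs completed by time $1$. Reflect the downward legs, so that every leg goes upward through a region where the drift is at least $-n$. In the coordinates of the current leg, let $x$ be its starting point, $z$ its position at time $1$, and $b$ its maximum so far. By the strong Markov property and Lemma~\ref{lem:joint}, the triple $(i,z,b)$ has density
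\[
g(i,z,b)=2k(z,b)f(1)
\]
for $b$ between $x\vee z$ and the target of the leg, and zero otherwise. Here $f$ is the density of the total duration of $i$ legs plus independent passages from $x$ and $z$ to $b$. It is the continuous version, since convolution preserves continuity of probability densities on $(0,\infty)$. This sum is an $(n+i+2)$-passage.

On $[a_1,a_2]$ we have $|\alpha|\le n$. For $x'\in[a_1+1/(2n),a_2]$, equation \eqref{eq:volterra} and Lemma~\ref{lem:u}(i) give, at $\lambda=1$,
\[
u_1(x')\ge2\int_{x'-1/(2n)}^{x'}k(v,x')\frac{\psi_1(v)}{\psi_1(x')}\,dv\ge\frac{e^{-3}}n.
\]
By \eqref{eq:hit}, a full upward crossing has Laplace transform at most $e^{-\chi}$ at $\lambda=1$, where $\chi=1/(41n^2)$. By symmetry the same holds for a downward crossing.

By Lemma~\ref{lem:u}(iv), Proposition~\ref{prop:coin} now applies with $\lambda_0=1$ and $H=13n^2e^{-\chi(i-1)}/k(z,b)$. Since $(n+i+2)^{c_*}e^{-\chi i/2}\le Cn^{2c_*}$, thinning gives a coin for
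\[
\frac{e^{\chi i/2}g(i,z,b)}{Cn^{2c_*+2}}.
\]
Propose $i\ge0$ with probability $(1-e^{-\chi/2})e^{-\chi i/2}$ and $(z,b)$ uniformly on $(0,\ell)^2$, and accept with this coin. An accepted triple has density $g$, and the mean number of trials is at most $Cn^{2c_*+6}$. Output $z$ if $i$ is even and $\ell-z$ if $i$ is odd.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The bound in Theorem~\ref{thm:main} ignores the strength of the repulsion, but depends on the width $L$ of the unrestricted region and on the lower bound $K$. Both dependences are necessary.

\begin{proposition}\label{prop:lower}
Let $T=1$ and $y=d=\kappa=0$. Consider an algorithm that samples $Y_1$ exactly for all drifts satisfying (C1--3), and that learns about the drift only by evaluating $A$ or its derivatives at points.
\begin{itemize}
\item[(i)] If $K=0$ and $L$ is large, it makes at least $L/21$ evaluations on average for some drift.
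\item[(ii)] If $L=2$ and $K$ is large, it makes at least $K/(11\log K)$ evaluations on average for the drift $1/x$.
\end{itemize}
\end{proposition}

\begin{proof}
Take a base drift and $n$ disjoint open intervals. For each interval, form an alternative drift by subtracting a constant $\mu$ on its left half and adding $\mu$ on its right half. This leaves $A$ unchanged outside the interval. Suppose that each alternative changes the probability of some event for $Y_1$ by at least $\eps$. Two runs using the same random numbers agree until the interval is queried. So under the base drift each interval is queried with probability at least $\eps$, and the mean number of evaluations is at least $n\eps$. We choose the intervals to have disjoint closures, so that queries at endpoints are not counted twice.

(i) Take the base drift $1/x+\mu$ on $(0,L)$ and $0$ beyond. Consider the last visit to $L$ before time $1$, if there is one. We see that $Y_1<L-1$ forces either $B_1+\mu<L$ or $\inf_{s\le1}\{B_1-B_s+\mu(1-s)\}<-1$. For large $\mu$, therefore, $\bbQ_0(Y_1\ge L-1)\ge3/4$. Use $L/10-O(1)$ intervals of length $10$ in $(1,L-1)$. Under an alternative, reaching $L-1$ requires crossing a distance $5$ on which the drift is at most $1$. This forces $\sup_{s\le1}|B_s|\ge2$, which has probability at most $1/4$. So we may take $\eps=1/2$.

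(ii) Under the base drift $1/x$, we have $\bbQ_0(Y_1>2)=\bbP(\chi^2_3>4)>1/4$. Take $\mu=K$, and use $K/(2\log K)-O(1)$ intervals of length $2K^{-1}\log K$ in $(1,2)$. Under an alternative,
\[
\psi_1(2)\ge2\int_0^1\!\int_1^2k(x,x')\,dx'\,dx\ge\frac{K^2-1}{6K}.
\]
Hence $\bbQ_0(T_2\le1)\le e/\psi_1(2)\to0$ as $K\to\infty$. So we may take $\eps=1/5$.
\end{proof}

By scaling, (i) gives a lower bound of order $L/\sqrt T$. By (ii), if no lower bound on the drift is supplied, an exact algorithm for all drifts with an entrance boundary cannot have finite expected cost even on the three-dimensional Bessel process.

\section{Discussion}\label{sec:discussion}

We have shown that a lower bound on the drift is enough for exact simulation at a finite boundary, and that the expected cost is then uniform over all singularities. The results also reach three cases raised by \citet{J13}, by a different route from the one suggested there: drifts that violate (B*), a second entrance boundary, and reflecting boundaries such as those of Bessel type with $1\le\delta<2$. Drifts unbounded below at the boundary are not covered. These include the Bessel drifts with $\delta<1$.

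The guarantee is a theoretical one. It concerns the mean cost in exact real arithmetic, the constants in our proof are very large, and we have not implemented the algorithm. Where Bessel-EA1 applies, we expect it to remain the practical choice. The optimal exponent of $L/\sqrt T$ lies between $1$ and the constant $c$ of Theorem~\ref{thm:main}, and determining it is an open problem. It would also be of interest to know whether a similar uniform bound holds for an entrance boundary at infinity.

\end{document}
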